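# Sharp efficiency bounds for depth-based detection of scale changes in independent heavy-tailed variates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how efficient the rank CUSUM and Kruskal–Wallis change-point statistics can be made by choosing among quasi-concave depth functions. Each observation has $d$ independent variates with a common smooth, positive, symmetric and unimodal density, and their common scale changes. Efficiency is Pitman efficiency relative to the likelihood score, computed for each $d$ as the sample size grows. We find the limit of the best efficiency as $d\to\infty$, and show that it is positive if and only if the variates have finite variance. For Student variates with infinite variance we find its exact order, which is $(\log d)^2/d$ in the Cauchy case. These rates come from a sharp bound on how fast the probability of a convex set can change under dilation. The same bound limits the localization accuracy of the KW-PELT algorithm. Lastly, for Student variates with $\nu$ degrees of freedom, we compute the limiting efficiencies of the usual depth functions. They are positive exactly when $\nu>3$ for halfspace depth, and when $\nu>4$ for spatial and Mahalanobis depth.

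## 1 Introduction

Ranking observations from the center outward is a classical way to compare dispersions without assuming that moments exist (Siegel and Tukey, 1960). Data depth carries this idea to multivariate data (Liu and Singh, 1993), and Chenouri et al. (2020) used it to detect a single change-point. Ramsay and Chenouri (2020) gave two algorithms for multiple change-points. One combines a rank CUSUM statistic with wild binary segmentation. The other, KW-PELT, maximizes a penalized Kruskal–Wallis statistic.

Ramsay and Chenouri (2020) attribute the sensitivity of depth ranks to maximality at the center and to quasi-concavity, which means that the depth regions are convex. Their simulations include scale changes in independent Cauchy variates, where their methods do much better than the competitors. They also observe that performance hardly depends on the dimension $d$. However, an observation with $d$ independent variates carries $d$ times as much information about scale as a single variate. In this paper, we ask how much of that information can be recovered by a better depth function.

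Under heavy tails, convex regions recover very little of it. With Cauchy variates, every quasi-concave depth function needs at least of order $d/(\log d)^2$ times as many observations as the likelihood score, and this order is attained. To place the result, we review what is known about depth ranks, depth regions and convex sets.

Zuo and He (2006) derived the limiting distribution of depth rank sums. Bhattacharya (2019) computed their Pitman efficiency for a given depth function in a fixed dimension, and this is the closest statistical work. Aston and Kirch (2018) studied how efficiency depends on the dimension for changes in the mean. In regression, Feng et al. (2024) found the most efficient convex loss by projecting the score onto a cone. Our formula for the best limiting efficiency is of the same kind, but we optimize over all nested families of convex subsets of $\mathbb R^d$.

Halfspace depth contours need not agree with density contours (Dutta et al., 2011). For independent symmetric stable variates they are $\ell_p$ spheres (Chen and Tyler, 2004). Einmahl et al. (2015) studied halfspace depth far in the tails with $d$ fixed. We will need an accurate approximation at typical observations when $d$ is large.

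For Gaussian measure, De et al. (2021) identified the derivative of the measure of a symmetric convex set under dilation with a total influence, whose largest order is $\sqrt d$. They use the log-concavity of the marginals of a convex set, as we do. For stable vectors, Houdré and Marchal (2004) proved concentration inequalities, whereas we need anti-concentration. Lewandowski and Żak (1987) bounded the densities of seminorms of stable vectors of index less than one. This is a precedent for the dimension-free case of our Theorem 1.

To our knowledge, the best efficiency over quasi-concave depth functions has not been determined before, nor has the dilation inequality on which our rates rest. We give both, and then show that the standard depth functions lose their efficiency at lighter tails than convexity requires. Our statistical conclusions concern independent variates, and the sample size always tends to infinity before the dimension does.

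Section 2 defines the depth functions, the model and the efficiency. Section 3 constructs the depth functions that attain our bounds. Section 4 states the results, and Appendix A contains the proofs.

## 2 Preliminary material

### 2.1 Data depth functions

A depth function $\mathcal D(x;P)$ measures the centrality of $x\in\mathbb R^d$ under a distribution $P$. It is *quasi-concave* if the sets $\{x:\mathcal D(x;P)\ge a\}$ are convex. We do not require any invariance. Below, $X\sim P$ and $\|\cdot\|_p$ is the $\ell_p$ norm.

**Definition 1** (Halfspace depth). $\mathcal D_H(x;P)=\inf_{\|u\|_2=1}\Pr(u^\top X\ge u^\top x)$.

**Definition 2** (Spatial depth). $\mathcal D_S(x;P)=1-\|\mathrm E\,S(x-X)\|_2$, where $S(x)=x/\|x\|_2$ and $S(0)=0$.

**Definition 3** (Mahalanobis depth). $\mathcal D_M(x;P)=\{1+(x-\mu)^\top\Sigma^{-1}(x-\mu)\}^{-1}$, where $\mu$ and $\Sigma$ are affine equivariant location and scatter functionals of $P$.

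Definition 3 allows robust functionals. We use it only where they are uniquely defined and $\Sigma$ is nonsingular. Halfspace and Mahalanobis depth are quasi-concave. Spatial depth need not be, so it receives a separate analysis.

### 2.2 The data model, the rank statistics and their efficiency

Let $Y=(Y_1,\dots,Y_d)$ have independent variates with density $f$, and let $F$ be its distribution. The score for log-scale is
$$\psi(y)=-1-\frac{yf'(y)}{f(y)},\qquad \Psi(Y)=\sum_{j=1}^d\psi(Y_j).$$
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_f$ for the inner product and norm of $L^2(f)$. The following assumption is in force throughout.

**Assumption 1.** The density $f$ is even. On $(0,\infty)$ it is positive, nonincreasing and continuously differentiable. The information $\mathcal I=\|\psi\|_f^2$ is finite.

The main example is the Student density $t_\nu$, $\nu>0$. Its score $\psi(y)=(\nu+1)y^2/(\nu+y^2)-1$ is bounded, and $\mathcal I=2\nu/(\nu+3)$. The Cauchy density is $t_1$.

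We observe independent vectors $X_1,\dots,X_N$ with change-points $0=k_0<k_1<\dots<k_{\ell+1}=N$. Those in segment $j$ are distributed as $\sigma_jY$. Let $F_{*,N}$ be the empirical distribution and $F_*$ its limit. Let $\widehat R_i$ be the rank of $\mathcal D(X_i;F_{*,N})$ among the $N$ depth values, with ties broken at random. The rank CUSUM statistic is
$$Z_{1,N}(t)=\frac1{\sqrt N}\sum_{i\le Nt}\frac{\widehat R_i-(N+1)/2}{\sqrt{(N^2-1)/12}}.$$
KW-PELT returns the $\hat\ell$ and $\hat k_1,\dots,\hat k_{\hat\ell}$ that maximize
$$\frac{12}{N(N+1)}\sum_{j=1}^{\ell+1}(k_j-k_{j-1})\Big(\overline R_j-\frac{N+1}2\Big)^2-\beta_N(\ell+1),$$
where $\overline R_j$ is the mean rank in segment $j$ and $\beta_N$ is a penalty.

Define the population outlyingness rank $U(x)=\Pr(\mathcal D(Y;F)\ge\mathcal D(x;F))$, and put
$$e_d(\mathcal D)=\mathrm E[U(Y)\Psi(Y)],\qquad \mathrm{ARE}_d(\mathcal D)=\frac{12\,e_d(\mathcal D)^2}{d\,\mathcal I}.\tag{1}$$
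Proposition 1 below identifies (1) as a Pitman efficiency. Let $\mathrm{ARE}_d^*$ be its supremum over all quasi-concave $\mathcal D$ for which $\mathcal D(Y;F)$ has a continuous distribution. These depth functions may be designed with full knowledge of $f$.

## 3 Proposed depth functions

Let $\phi$ be even, continuous and strictly increasing on $[0,\infty)$, with $\phi(0)=0$. Let $\mu_j(P)$ be the median of the $j$th marginal of $P$. Let $\tau_j(P)$ be its median absolute deviation divided by that of $f$.

**Definition 4** (Additive depth).
$$\mathcal D_\phi(x;P)=\Big\{1+\sum_{j=1}^d\phi\Big(\frac{x_j-\mu_j(P)}{\tau_j(P)}\Big)\Big\}^{-1}.$$

This depth decreases along rays from the coordinatewise median, and it is quasi-concave when $\phi$ is convex. It is invariant under shifts and rescalings of the variates, but in general not under rotations. We write $\mathcal D_p$ for the choice $\phi(y)=|y|^p$, whose ranks can be computed without knowing $f$.

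To choose $\phi$, let $\mathcal C$ be the closed cone of convex functions in $L^2(f)$ and set
$$\phi^*=\operatorname*{argmin}_{\phi\in\mathcal C}\|\psi-\phi\|_f.$$
By the projection theorem,
$$\langle h,\psi-\phi^*\rangle\le0\quad(h\in\mathcal C),\qquad \langle\phi^*,\psi\rangle=\|\phi^*\|_f^2.\tag{2}$$
The function $\phi^*$ has mean zero because $\mathcal C$ contains all constants, and it is even by uniqueness. Hence $\phi_\varepsilon(y)=\phi^*(y)-\phi^*(0)+\varepsilon|y|$ defines a quasi-concave additive depth for every $\varepsilon>0$.

## 4 Efficiency of the algorithms

The statements about sample ranks use one more assumption.

**Assumption 2.** For an observation $X_i$ from any segment, $\mathcal D(X_i;F_*)$ has a continuous distribution and $\mathcal D(X_i;F_{*,N})-\mathcal D(X_i;F_*)\to0$ in probability.

This is weaker than Assumptions 1 and 2 of Ramsay and Chenouri (2020). The next proposition is a routine CUSUM analogue of the efficiency calculation in Bhattacharya (2019).

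**Proposition 1.** *Fix $d$, and suppose that Assumption 2 holds for samples from $F$. Let $X_i$ be distributed as $\exp\{\delta(i/N)/\sqrt N\}\,Y$, where $\delta$ is a step function on $[0,1]$ with integral $\bar\delta$. Then, as processes on $[0,1]$,*
$$Z_{1,N}(t)\ \stackrel{d}{\to}\ B(t)-\sqrt{12}\,e_d(\mathcal D)\int_0^t(\delta(u)-\bar\delta)\,du,$$
*where $B$ is a standard Brownian bridge.*

The standardized CUSUM of $-\Psi(X_i)$ has the same limit with $\sqrt{d\mathcal I}$ in place of $\sqrt{12}\,e_d$. Thus depth ranks need $1/\mathrm{ARE}_d$ times as many observations for the same local power. The proposition also applies to an interval of length proportional to $N$ on which the depths are recomputed. The Kruskal–Wallis statistic at fixed break fractions is a continuous function of $Z_{1,N}$. So (1) describes the statistics in both algorithms.

Our first theorem is geometric. For $0<\nu\le2$ and an integer $b\ge1$, let
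$$\gamma_b=\begin{cases}1,&\nu<1,\\ \log(2b),&\nu=1,\\ b^{1-1/\nu},&1<\nu<2,\\ \sqrt{b/\log(2b)},&\nu=2.\end{cases}$$

**Theorem 1.** *Let $f=t_\nu$ with $\nu\le2$. There is a constant $C$, depending only on $\nu$, such that for every $d$, every convex $K\subset\mathbb R^d$ and every set $A$ of $b$ indices,*
$$\sum_{j\in A}\mathrm E\big|\Pr(Y\in K\mid Y_j)-\Pr(Y\in K)\big|\le C\gamma_b.\tag{3}$$
*If $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$, with $|\log\lambda_j|\le\epsilon$ for $j\in A$ and $\lambda_j=1$ otherwise, then*
$$|\Pr(\Lambda Y\in K)-\Pr(Y\in K)|\le C\epsilon\gamma_b.\tag{4}$$
*In neither inequality can $\gamma_b$ be replaced by a sequence of smaller order.*

For arbitrary measurable sets the correct order is $\sqrt b$. The case $b<d$ corresponds to the submatrix changes of Ramsay and Chenouri (2020). Since no symmetry is required of $K$, inequality (4) is unaffected if both $Y$ and $\Lambda Y$ undergo the same affine transformation.

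**Theorem 2.**

*(i) For every $f$ satisfying Assumption 1,*
$$\lim_{d\to\infty}\mathrm{ARE}_d^*=\frac3\pi\,\frac{\|\phi^*\|_f^2}{\|\psi\|_f^2}.$$
*This limit is positive if and only if $\mathrm EY_1^2<\infty$. It equals $\lim_{\varepsilon\to0}\lim_{d\to\infty}\mathrm{ARE}_d(\mathcal D_{\phi_\varepsilon})$.*

*(ii) If $f=t_\nu$ with $\nu\le2$, there are constants $c,C>0$, depending only on $\nu$, such that for all $d$,*
$$c\,\frac{\gamma_d^2}{d}\le\mathrm{ARE}_d(\mathcal D_1)\le\mathrm{ARE}_d^*\le C\,\frac{\gamma_d^2}{d}.$$

*(iii) If $f=t_\nu$ with $2<\nu\le4$, then $\mathrm{ARE}_d(\mathcal D_1)$ converges to the limit in (i).*

The vanishing efficiency in (ii) is due to quasi-concavity. For every $\nu$, the additive depth with the nonconvex function $\phi=\psi+1$ has limiting efficiency $3/\pi$, by (12) below.

We next turn to the depth functions that are used in practice. For $2p<\nu$, put
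$$\eta_p=\frac3\pi\cdot\frac{\nu+3}{2\nu}\cdot\frac{p^2(\mathrm E|Y_1|^p)^2}{\mathrm{Var}(|Y_1|^p)}.$$

**Theorem 3.** *Let $f=t_\nu$. As $d\to\infty$,*
$$\mathrm{ARE}_d(\mathcal D_H)\to\begin{cases}0,&\nu\le3,\\ \eta_{\nu/(\nu-1)},&\nu>3,\end{cases}\qquad \mathrm{ARE}_d(\mathcal D_S)\to\begin{cases}0,&\nu\le4,\\ \eta_2=\frac3\pi\Big(1-\frac{12}{\nu(\nu-1)}\Big),&\nu>4.\end{cases}$$
*Mahalanobis depth, whenever it is defined, has the same limit as spatial depth.*

For example, at $t_3$ all three limits are zero. In contrast, $\mathcal D_1$ has limiting efficiency $12/\{\pi(\pi^2-4)\}\approx0.65$, the best possible under quasi-concavity.

Theorem 1 also limits the accuracy with which a change of fixed size can be located. For a single change-point, let
$$p_{1,2}=\Pr\big(\mathcal D(\sigma_1Y;F_*)>\mathcal D(\sigma_2Y';F_*)\big),$$
where $Y'$ is an independent copy of $Y$. The consistency theorem for KW-PELT assumes that $p_{1,2}\ne1/2$.

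**Theorem 4.** *Let $f=t_\nu$ with $\nu\le2$. Suppose that there is one change-point, that $k_1/N\to\theta\in(0,1)$, and that $\epsilon_d=|\log(\sigma_2/\sigma_1)|>0$ satisfies $\epsilon_d\gamma_d\to0$. For each $d$, run KW-PELT with any penalty and any quasi-concave depth function that satisfies Assumption 2 and $p_{1,2}\neq1/2$. If $M_d\,\epsilon_d^2\gamma_d^2\to0$, then*
$$\lim_{d\to\infty}\ \limsup_{N\to\infty}\ \Pr\big(\hat\ell=1,\ |\hat k_1-k_1|\le M_d\big)=0.$$

For comparison, maximum likelihood with known scales misses $k_1$ with probability at most $2\sum_{j\ge1}\rho^j$, where $\rho$ is the Hellinger affinity of the two segment distributions. Here $\rho=\{1-\mathcal I\epsilon_d^2/8+o(\epsilon_d^2)\}^d$, which tends to zero if $d\epsilon_d^2\to\infty$. With Cauchy variates and $\epsilon_d=d^{-1/3}$, the likelihood therefore finds $k_1$ exactly with probability tending to one. KW-PELT either miscounts the changes or makes an error of order at least $d^{2/3}/(\log d)^2$.

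We have not found the exact constants in Theorem 2(ii), and we have not shown that an affine invariant depth function attains the bounds.

## A Proofs

The constants $c,C>0$ depend at most on $f$ and may change from line to line. Since $\psi f=-(yf)'$, we have
$$\mathrm E\psi(Y_1)=0,\qquad \mathrm E[\psi(Y_1)\mathbf 1\{|Y_1|>t\}]=2tf(t)\quad(t>0).\tag{5}$$
Differentiating the density shows that, for bounded measurable $G$ and positive diagonal $\Lambda$,
$$\frac d{dt}\mathrm E\,G(\Lambda^tY)=\sum_j\log\lambda_j\ \mathrm E[G(\Lambda^tY)\psi(Y_j)].\tag{6}$$
The boundary of a convex set has Lebesgue measure zero, so we take all convex sets to be closed.

**Proof of Proposition 1.** First let $\delta=0$, and put $\xi_i=\widehat R_i/N-1+U(X_i)$. By Assumption 2, the sample and population depths order a given pair of observations in the same way with probability tending to one. Together with the law of large numbers, this gives $\mathrm E\xi_1^2\to0$.

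The $\xi_i$ are exchangeable. Given their unordered values, $\sum_{i\le m}(\xi_i-\bar\xi)/(N-m)$ is a martingale for $m<N$. Apply Doob's inequality for $m\le N/2$, and then to the reversed sequence. This yields
$$\mathrm E\max_m\Big(\sum_{i\le m}(\xi_i-\bar\xi)\Big)^2\le CN\,\mathrm E\xi_1^2=o(N).$$
Hence, uniformly in $t$,
$$Z_{1,N}(t)=-\sqrt{12/N}\sum_{i\le Nt}\big(U(X_i)-\bar U\big)+o_p(1),$$
where the $U(X_i)$ are independent and uniform, with average $\bar U$.

Under Assumption 1 the scale family is differentiable in quadratic mean. The log-likelihood ratio of the local alternative is therefore
$$N^{-1/2}\sum_i\delta(i/N)\Psi(X_i)-\frac{d\mathcal I}2\int_0^1\delta^2+o_p(1).$$
Its limiting covariance with $Z_{1,N}(t)$ is the stated drift. Donsker's theorem and Le Cam's third lemma (van der Vaart, 1998, Chapters 6 and 7) complete the proof. ∎

Theorems 1 and 2 rest on two lemmas. By Khintchine's representation (Feller, 1971, Section V.9), we may write $Y_j=T_jV_j$. Here all factors are independent, $V_j$ is uniform on $[-1,1]$, and $T_j$ has density $-2tf'(t)$ on $(0,\infty)$. For a function $w:\mathbb R\to[0,1]$, and $V$ uniform on $[-1,1]$, define
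$$s(w,r)^2=\mathrm{Var}\sqrt{w(rV)},\qquad \mathcal V(w)=\int_0^\infty s(w,t)^2\,(-2tf'(t))\,dt.$$

**Lemma 1.** *For convex $K\subset\mathbb R^d$, define the random functions*
$$w_j(y)=\Pr\big((Y_1,\dots,Y_{j-1},y,Y_{j+1},\dots,Y_d)\in K\ \big|\ T_l,\ l\ne j\big).$$
*Then $w_j$ is log-concave, $\Pr(Y\in K\mid Y_j=y)=\mathrm Ew_j(y)$, and $\sum_{j=1}^d\mathrm E\,\mathcal V(w_j)\le1$.*

**Proof.** Marginals of log-concave functions are log-concave (Prékopa, 1973). Up to a constant, $w_j$ is a marginal of the indicator of the convex set $K\cap\{x:|x_l|\le T_l,\ l\ne j\}$. This proves the first claim. The second follows from independence.

Condition on $T=(T_1,\dots,T_d)$. The law $P$ of $Y$ is then a product of uniform laws $P_j$. Let $\alpha=P(K)$ and suppose that $\alpha>0$. The marginal $Q_j$ of $Q=P(\cdot\mid K)$ has density $w_j/\alpha$ with respect to $P_j$. By Jensen's inequality and $-\log x\ge1-x$,
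$$\mathrm{KL}(Q_j\|P_j)\ge-2\log\int\sqrt{w_j/\alpha}\,dP_j\ge1-\Big(\int\sqrt{w_j/\alpha}\,dP_j\Big)^2=\frac{s(w_j,T_j)^2}\alpha.$$
Because $P$ is a product, $\sum_j\mathrm{KL}(Q_j\|P_j)\le\mathrm{KL}(Q\|P)=\log(1/\alpha)$. Thus
$$\sum_js(w_j,T_j)^2\le\alpha\log(1/\alpha)\le1.$$
If $\alpha=0$, the sum vanishes. Now take expectations, using that $w_j$ is independent of $T_j$. ∎

The second lemma shows that a log-concave function which varies on a short interval must vary proportionally more on longer ones, until its variation is comparable to its size.

**Lemma 2.** *Let $w:\mathbb R\to[0,1]$ be log-concave. Put*
$$m_k^2=\mathrm Ew(2^kV),\qquad s_k=s(w,2^k),\qquad \omega_k=\mathrm E|w(2^kV)-m_k^2|.$$
*There is an absolute constant $C$ such that, for integers $0\le k\le l$,*
$$\omega_k\le C2^{k-l}s_l+C\sum_{n=k}^l2^{k-n}s_n^2.$$

**Proof.** Let $V'$ be an independent copy of $V$. Then $\omega_k\le\mathrm E|w(2^kV)-w(2^kV')|$. Factoring this as a difference of squares and applying Cauchy–Schwarz gives the first of the inequalities
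$$\omega_k\le3m_ks_k,\qquad m_{k-1}s_{k-1}\le2m_ks_k.\tag{7}$$
The second holds because the density of $2^{k-1}V$ is at most twice that of $2^kV$.

Call $n$ *flat* if $s_n\le m_n/20$. We claim that
$$\omega_k\le C2^{k-n}m_ns_n\qquad\text{if $n$ is flat and }k\le n.\tag{8}$$
This follows from (7) if $k=n$, and it is trivial if $m_n=0$. Otherwise, let $a=\mathrm E\sqrt{w(2^nV)}$, so that $0.99m_n\le a\le m_n$. Put $G(v)=\sqrt{w(2^nv)}/a$ and $\rho=s_n/a\le1/16$. Since $\mathrm E(G(V)-1)^2=\rho^2$, each of the intervals
$$[-1,-\tfrac78],\qquad[-\tfrac58,-\tfrac12],\qquad[\tfrac12,\tfrac58],\qquad[\tfrac78,1]$$
contains a point at which $|G-1|\le4\rho$, and hence $|\log G|\le8\rho$.

The chords of $\log G$ through the first two points and through the last two have slopes at most $64\rho$ in absolute value. By concavity, $\log G$ is $64\rho$-Lipschitz between the two inner points. In particular $G\le C$ there. Thus $w(2^nv)=a^2G(v)^2$ is Lipschitz on $[-\frac12,\frac12]$ with constant $Ca^2\rho\le Cm_ns_n$. Restricting to $|v|\le2^{k-n}$ proves (8).

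If all of $k,\dots,l$ are flat, the lemma follows from (8) with $n=l$, since $m_l\le1$. Otherwise let $n$ be the first of them that is not flat, so that $m_ns_n\le20s_n^2$. If $n=k$, use (7). If $n>k$, apply (8) at $n-1$ and then (7). In both cases $\omega_k\le C2^{k-n}s_n^2$. ∎

**Proof of Theorem 1.** Let $w$ be as in Lemma 2, and write $L(w)=\int|w-\int wf|\,f$. The Student density satisfies
$$f(y)\le C\sum_{k\ge0}2^{-k\nu}\,2^{-k-1}\mathbf 1\{|y|\le2^k\}.$$
Also $|m_k^2-m_{k-1}^2|\le2\omega_k$, so $\mathrm E|w(2^kV)-m_0^2|\le3\sum_{n\le k}\omega_n$. Summing the geometric weights gives the first inequality in
$$L(w)\le C\sum_{k\ge0}2^{-k\nu}\omega_k,\qquad \sum_{k\ge0}2^{-k\nu}s_k^2\le C\,\mathcal V(w).\tag{9}$$
For the second, note that $s(w,t)^2\ge s_k^2/2$ on $[2^k,2^{k+1}]$, and that $-2tf'(t)\ge ct^{-\nu-1}$ for $t\ge1$.

Suppose that $\nu<2$. Let $J=\lceil\nu^{-1}\log_2(2b)\rceil$. For every $n\le J$,
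$$\sum_{k=0}^n2^{-k\nu}2^{k-n}\le2^{-n\nu}\sum_{i=0}^J2^{i(\nu-1)}\le C2^{-n\nu}\gamma_b.$$
For $k\le J$, apply Lemma 2 with $l=J$ and $s_J\le1$. For $k>J$, use $\omega_k\le1$. By (9),
$$L(w)\le C\gamma_b\Big(2^{-J\nu}+\sum_{n\le J}2^{-n\nu}s_n^2\Big)\le C\gamma_b\big(b^{-1}+\mathcal V(w)\big).$$

Suppose instead that $\nu=2$. Let $J=\lceil\frac18\log_2(2b)\rceil$. By (9), some integer $l\in[J,2J]$ satisfies $4^{-l}s_l^2\le C\mathcal V(w)/J$. For $k\le l$, Lemma 2 and (9) give
$$4^{-k}\omega_k\le C2^{-k}\Big(\sqrt{\mathcal V(w)/J}+4^J\mathcal V(w)\Big).$$
For $k>l$, (7) and (9) give $4^{-k}\omega_k\le C2^{-k}\sqrt{\mathcal V(w)}$. Since $2^{-J}\le J^{-1/2}$, summing over $k$ yields
$$L(w)\le C\Big(\sqrt{\mathcal V(w)/J}+b^{1/4}\mathcal V(w)\Big).$$

By Jensen's inequality, the left side of (3) is at most $\sum_{j\in A}\mathrm EL(w_j)$. When $\nu<2$, Lemma 1 bounds this by $C\gamma_b$. When $\nu=2$, Lemma 1 and Cauchy–Schwarz bound it by $C(\sqrt{b/J}+b^{1/4})\le C\gamma_b$. This proves (3).

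To obtain (4), take $G=\mathbf 1_K$ in (6). The score is bounded and has mean zero. Applying (3) to the convex set $\Lambda^{-t}K$ therefore bounds the absolute value of the derivative by $C\epsilon\gamma_b$. Integrate over $t\in[0,1]$.

For sharpness, take $b=d$ and use the limit theorem for sums with regularly varying tails (Feller, 1971, Section XVII.5). If $\nu<1$, then $d^{-1/\nu}\|Y\|_1$ converges in law to a positive variable. If $1\le\nu\le2$, then $\|Y\|_1=b_d+O_p(a_d)$, where $(b_d,a_d)$ has order
$$(d\log d,\ d),\qquad(d,\ d^{1/\nu}),\qquad(d,\ \sqrt{d\log d})$$
for $\nu=1$, $1<\nu<2$ and $\nu=2$, respectively. In every case, $\log\|Y\|_1$ lies in some interval of length $C/\gamma_d$ with probability at least $1/2$. By Cauchy–Schwarz, its density $q$ satisfies
$$\sup q\ge\int q^2\ge c\gamma_d.\tag{10}$$
For $K=\{\|y\|_1\le\exp(t)\}$, the derivative of $\Pr(\exp(\epsilon)Y\in K)$ at $\epsilon=0$ is $-q(t)$. Hence (4) is sharp, and so is (3), which implies it. ∎

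**Proof of Theorem 2.** (i) If $h\in\mathcal C$, its even part $h_e$ is nondecreasing on $[0,\infty)$. By (5) and Fubini's theorem,
$$\langle h,\psi\rangle=\int_0^\infty2tf(t)\,dh_e(t)\ge0.\tag{11}$$
If $\mathrm EY_1^2<\infty$, then $h(y)=|y|$ lies in $\mathcal C$ and makes (11) positive, so $\phi^*\ne0$ by (2). Conversely, a nonconstant convex function grows at least linearly in one direction. So if $\mathrm EY_1^2=\infty$, then $\mathcal C$ contains only constants and $\phi^*=0$.

For the upper bound, take any sequence of depth functions allowed in the definition of $\mathrm{ARE}_d^*$. Each $U(Y)$ is uniform on $[0,1]$, and the sets $\{U\le u\}$ are convex. Define
$$h_d(y)=\frac1{\sqrt d}\sum_{j=1}^d\Big(\mathrm E[U(Y)\mid Y_j=y]-\frac12\Big).$$
Then $e_d/\sqrt d=\langle h_d,\psi\rangle$. By Cauchy–Schwarz and Bessel's inequality, $\|h_d\|_f^2\le\mathrm{Var}\,U(Y)=1/12$. Thus every subsequence has a further subsequence along which $h_d$ converges weakly in $L^2(f)$. We claim that any such limit $h$ is convex.

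Write $\Delta_th(y)=h(y+t)+h(y-t)-2h(y)$, and let $0<t\le M$. For log-concave $w$ we have $w(y)\ge\sqrt{w(y+t)w(y-t)}$, so
$$\Delta_tw(y)\le\Big(\sqrt{w(y+t)}-\sqrt{w(y-t)}\Big)^2.$$
It follows that $\int_{-M}^M(\Delta_tw)_+\le8r\,s(w,r)^2$ for every $r\ge2M$. Integrating against $-f'(r)\,dr$ over $r\ge2M$ gives
$$\int_{-M}^M(\Delta_tw)_+\le\frac{4\,\mathcal V(w)}{f(2M)}.$$
Now write $U=1-\int_0^1\mathbf 1\{U\le u\}\,du$ and apply Lemma 1 to each set $\{U\le u\}$. We obtain
$$\int_{-M}^M(\Delta_th_d)_-\le\frac4{f(2M)\sqrt d}.$$
Since $f$ is bounded below on bounded intervals, $h_d$ also converges weakly in $L^2[-2M,2M]$. Hence $\Delta_th\ge0$ almost everywhere, for each $t$. The distributional second derivative of $h$ is therefore nonnegative, so $h\in\mathcal C$.

By (2) and (11), $0\le\langle h,\psi\rangle\le\langle h,\phi^*\rangle$. Put $S_d=d^{-1/2}\sum_j\phi^*(Y_j)$, and let $Q_d$ be its quantile function. The rearrangement inequality and the central limit theorem give
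$$\langle h_d,\phi^*\rangle=\mathrm E[U(Y)S_d]\le\int_0^1uQ_d(u)\,du\to\|\phi^*\|_f\int_0^1u\,\Phi^{-1}(u)\,du=\frac{\|\phi^*\|_f}{2\sqrt\pi}.$$
Here $\Phi$ is the standard normal distribution function, and the bounded second moments justify the passage to the limit. Substituting in (1) proves the upper bound.

For the lower bound, take an additive depth with $\phi\in L^2(f)$. Then $U(Y)$ is the distribution function of the standardized sum of the $\phi(Y_j)$, evaluated at that sum. This distribution function is continuous and converges uniformly to $\Phi$. The bivariate central limit theorem and uniform integrability give
$$\mathrm{ARE}_d(\mathcal D_\phi)\to\frac3\pi\,\frac{\langle\phi,\psi\rangle^2}{\mathcal I\ \mathrm{Var}\,\phi(Y_1)}.\tag{12}$$
If $\mathrm EY_1^2<\infty$, take $\phi=\phi_\varepsilon$, let $\varepsilon\to0$ and use (2). Otherwise the upper bound is already zero.

(ii) We have $e_d=-\int_0^1\mathrm E[\mathbf 1\{U(Y)\le u\}\Psi(Y)]\,du$. By (3), $|e_d|\le C\gamma_d$ for every quasi-concave depth. For $\mathcal D_1$, equations (6) and (10) give
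$$e_d(\mathcal D_1)=\frac d{d\epsilon}\Pr\big(\log\|Y'\|_1\le\log\|Y\|_1+\epsilon\big)\Big|_{\epsilon=0}=\int q^2\ge c\gamma_d.$$

(iii) With $z=\nu/2$,
$$\frac{(\mathrm E|Y_1|)^2}{\mathrm EY_1^2}=\frac{2\,\Gamma(z-\frac12)^2}{\pi\,\Gamma(z)\Gamma(z-1)}.$$
This increases in $z$ because the digamma function is concave, and it equals $1/2$ at $\nu=4$. Thus $(\mathrm E|Y_1|)^2\le\mathrm{Var}|Y_1|$ for $2<\nu\le4$.

By (11), $\langle|y|,\psi\rangle=\mathrm E|Y_1|$. The projection of $\psi$ onto the span of $1$ and $|y|$ is therefore the convex function
$$\phi(y)=\frac{\mathrm E|Y_1|}{\mathrm{Var}|Y_1|}\big(|y|-\mathrm E|Y_1|\big),$$
and $r=\psi-\phi$ satisfies $r(0)\le0$. On $[0,\infty)$, the derivative $\psi'$ is unimodal and vanishes at $0$ and at infinity. So $r$ first decreases, may then increase, and finally decreases to $-\infty$. As it has mean zero, it is positive on $[0,\infty)$ exactly on an interval $(y_1,y_2)$.

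For $h\in\mathcal C$, let $\tilde h$ be the affine function of $|y|$ that agrees with $h_e$ at $y_1$ and $y_2$. Convexity gives $(h_e-\tilde h)r\le0$, and so $\langle h,r\rangle=\langle h_e-\tilde h,r\rangle\le0$. Since $\langle\phi,r\rangle=0$, it follows that $\phi=\phi^*$. Now apply (12). ∎

For halfspace depth we need the following expansion.

**Lemma 3.** *Let $f=t_\nu$ with $\nu>2$, and put $p=\nu/(\nu-1)$ and $c_\nu=\lim_{t\to\infty}t^\nu\Pr(Y_1>t)$. For fixed $M>1$, uniformly over $M^{-1}\le d^{-1/p}\|x\|_p\le M$,*
$$\mathcal D_H(x;F)=c_\nu\|x\|_p^{-\nu}\big(1+O(d^{-1})\big).$$

**Proof.** Write $Y_j=\sqrt{W_j}\,Z_j$ with independent factors, where $Z_j$ is standard normal and $\nu/W_j\sim\chi^2_\nu$. Let $G(v)=\Pr(\sqrt v\,Z_1\ge1)$. For $a\in\mathbb R^d$ and $\xi_j=a_j^2W_j$,
$$\Pr(a^\top Y\ge1)=\mathrm E\,G\Big(\sum_j\xi_j\Big).$$
Put $\bar v=\min(v,1)$ and $n=\lceil\nu\rceil$. The function $G$ is bounded, $G(0)=0$, and $0\le G'(v)\le C\bar v^{\,n}$. Consequently,
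$$|G(u+v)-G(u)-G(v)|\le C(\bar u^{\,n}\bar v+\bar u\,\bar v^{\,n}).\tag{13}$$
Indeed, suppose that $v\le u$. If $v\le1$, both $G(u+v)-G(u)$ and $G(v)$ lie between $0$ and $Cv\bar u^{\,n}$. If $v>1$, boundedness suffices.

Let $\kappa=\sum_j\mathrm E\bar\xi_j\le C\|a\|_2^2$. Since $\Pr(W_1>t)\le Ct^{-\nu/2}$, we have $\mathrm E\bar\xi_j^{\,n}\le C|a_j|^\nu$. The inequality of Rosenthal (1970) for independent nonnegative variables gives
$$\mathrm E\Big(\sum_j\bar\xi_j\Big)^n\le C\Big(\sum_j\mathrm E\bar\xi_j^{\,n}+\kappa^n\Big)\le C(\|a\|_\nu^\nu+\kappa^n).$$
Apply (13) to the independent variables $u=\sum_{l<j}\xi_l$ and $v=\xi_j$, use $\bar u\le\sum_l\bar\xi_l$, and sum over $j$. This yields
$$\Big|\Pr(a^\top Y\ge1)-\sum_j\Pr(|a_j|Y_1\ge1)\Big|\le C\kappa(\|a\|_\nu^\nu+\kappa^n).$$

Suppose that $\|a\|_\nu=1/\|x\|_p$. Then $\|a\|_\nu^\nu$ has order $d^{1-\nu}$, and
$$\|a\|_2^2\le d^{1-2/\nu}\|a\|_\nu^2=O(d^{-1}).$$
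Also $\Pr(|a_j|Y_1\ge1)=c_\nu|a_j|^\nu(1+O(a_j^2))$. Hence, uniformly over such $a$,
$$\Pr(a^\top Y\ge1)=c_\nu\|x\|_p^{-\nu}\big(1+O(d^{-1})\big).\tag{14}$$

Directions $u$ with $u^\top x\le0$ give probability at least $1/2$ in Definition 1, so
$$\mathcal D_H(x;F)=\inf\{\Pr(a^\top Y\ge1):a^\top x=1\}.$$
By Hölder's inequality, each such $a$ has $\|a\|_\nu\ge1/\|x\|_p$, and equality is attained. Shrinking $a$ toward the origin can only lower the probability. So (14) gives both the upper and the lower bound. ∎

**Proof of Theorem 3.** We first treat $\mathcal D_p$ for $p\ge1$. If $2p<\nu$, then (11) gives $\langle|y|^p,\psi\rangle=p\,\mathrm E|Y_1|^p$, and (12) gives the limit $\eta_p$.

If $2p\ge\nu$, consider the variates $\mathrm{sgn}(Y_j)|Y_j|^p$. Their density $p^{-1}|y|^{1/p-1}f(|y|^{1/p})$ satisfies Assumption 1, their variance is infinite, and their scores are $\psi(Y_j)/p$. The efficiency of $\mathcal D_1$ for these variates equals that of $\mathcal D_p$ for $Y$. By Theorem 2(i), it tends to zero.

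Next, suppose that $\mathcal D$ and $\mathcal D_p$ order $Y$ and $Y'$ in the same way with probability tending to one. Their outlyingness ranks $U$ and $U_p$ then satisfy $\mathrm E(U(Y)-U_p(Y))^2\to0$. By Cauchy–Schwarz, $|e_d(\mathcal D)-e_d(\mathcal D_p)|=o(\sqrt d)$, so the limiting efficiencies agree. To verify the ordering, note that by (6) the density of $\log\|Y\|_p$ is at most $\mathrm E|\Psi(Y)|\le\sqrt{d\mathcal I}$. Therefore
$$\Pr\big(\,\big|\log\|Y\|_p-\log\|Y'\|_p\big|\le d^{-3/4}\big)\to0.\tag{15}$$

*Halfspace depth.* If $\nu>2$ and $p=\nu/(\nu-1)$, then $d^{-1/p}\|Y\|_p$ converges in probability to a positive constant. Lemma 3 and (15) show that $\mathcal D_H$ has the same limiting efficiency as $\mathcal D_p$. The condition $2p<\nu$ is equivalent to $\nu>3$.

If $\nu\le2$, apply Theorem 2(ii). Its continuity requirement holds because the positivity of $f$ makes $\mathcal D_H(\cdot;F)$ strictly decreasing along rays.

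*Mahalanobis depth.* The law $F$ is invariant under permutations and sign changes of the variates. Equivariance forces $\mu=0$ and makes $\Sigma$ a multiple of the identity. Thus $\mathcal D_M$ and $\mathcal D_2$ have the same population ranks.

*Spatial depth.* For $x\ne0$, put $\rho^2=\|x\|_2^2+\|Y\|_2^2$ and $\zeta=2x^\top Y/\rho^2$. Then
$$\frac{S(x-Y)+S(x+Y)}2=\frac x\rho-\frac{\zeta Y}{2\rho}+O(\zeta^2),$$
with an absolute constant in the Euclidean norm of the error. For $|\zeta|\le1/2$ this follows by expanding $(1\pm\zeta)^{-1/2}$. Otherwise it holds because all terms are bounded.

By symmetry, $\mathrm E[YY^\top\mid\|Y\|_2]=d^{-1}\|Y\|_2^2I_d$. Hence $\mathrm E\zeta^2\le1/d$ and $\|\mathrm E[\zeta Y/(2\rho)]\|_2\le1/d$. It follows that, uniformly in $x$,
$$1-\mathcal D_S(x;F)=\chi_d(\log\|x\|_2)+O(d^{-1}),\qquad \chi_d(t)=\mathrm E\big\{1+\exp(2\log\|Y\|_2-2t)\big\}^{-1/2}.$$
Suitably scaled, $\|Y\|_2^2$ converges in law to a positive constant if $\nu\ge2$, and to a positive stable variable if $\nu<2$. So $\log\|Y\|_2-c_d$ is tight for some constants $c_d$. For each $M$, the derivative $\chi_d'$ is then bounded away from zero on $[c_d-M,c_d+M]$, uniformly in $d$. Together with (15), this shows that $\mathcal D_S$ and $\mathcal D_2$ order $Y$ and $Y'$ in the same way with probability tending to one.

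Finally, for $\nu>4$ we have $\mathrm{Var}(Y_1^2)/(\mathrm EY_1^2)^2=2(\nu-1)/(\nu-4)$, which gives the stated value of $\eta_2$. ∎

**Proof of Theorem 4.** Put $g=p_{1,2}-1/2$. Given $Y'$, the set $K=\{x:\mathcal D(x;F_*)>\mathcal D(\sigma_2Y';F_*)\}$ is convex. Unconditionally, $\sigma_1Y$ falls in $K$ with probability $p_{1,2}$, and $\sigma_2Y$ does so with probability $1/2$. Thus (4) gives $|g|\le C\epsilon_d\gamma_d$. After enlarging $M_d$ if necessary, we may assume that it is an integer, that $M_d\to\infty$, and that $M_dg^2\to0$.

Fix $d$. Let $H$ be the distribution function of the population depth under $F_*$, and let $\zeta_i=H(\mathcal D(X_i;F_*))$. As in Proposition 1, $\widehat R_i/N-\zeta_i\to0$ in $L^1$, uniformly in $i$. The mean of $\zeta_i$ is $\frac12+(1-\theta)g$ before the change and $\frac12-\theta g$ after it. The two variances satisfy
$$\theta v_-+(1-\theta)v_+=\tfrac1{12}-\theta(1-\theta)g^2.\tag{16}$$

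Write $G_m=N^{-1}\sum_{i\le m}(\widehat R_i-(N+1)/2)$. On the event $\hat\ell=1$, the estimate $\hat k_1$ maximizes $Q_m=G_m^2/\{m(N-m)\}$, whatever the penalty. We have $G_{k_1}/N\to\theta(1-\theta)g\ne0$ in probability. For fixed $j$, expanding the logarithm gives
$$\frac{N\theta(1-\theta)|g|}2\log\frac{Q_{k_1+j}}{Q_{k_1}}=\mathrm{sgn}(g)\,(G_{k_1+j}-G_{k_1})-\frac{j|g|(1-2\theta)}2+o_p(1).$$
As $N\to\infty$, these variables converge in their finite-dimensional distributions to a two-sided random walk $(W_j)$ with $W_0=0$. Its steps away from the origin are uniformly bounded and have mean $-|g|/2$. Their variances are $v_-$ on the left and $v_+$ on the right. By the portmanteau theorem, for every integer $a>1$,
$$\limsup_{N\to\infty}\Pr\big(\hat\ell=1,\ |\hat k_1-k_1|\le M_d\big)\le\Pr\Big(\max_{|j|\le aM_d}W_j=\max_{|j|\le M_d}W_j\Big).$$

Now let $d\to\infty$ along any subsequence on which $v_-$ and $v_+$ converge. Since $M_dg^2\to0$, Donsker's theorem for bounded triangular arrays shows that $W_{\lfloor tM_d\rfloor}/\sqrt{M_d}$ converges to a two-sided Brownian motion without drift. By (16), at least one side has positive variance. The limit superior of the last probability is at most the probability that this process attains its maximum over $[-a,a]$ within $[-1,1]$. The process is almost surely unbounded above, so that probability tends to zero as $a\to\infty$. ∎
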